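# Replication of Hybrid Controllers in Model-Based Event-Triggered Control: Brockett's Condition, Dwell Time, and Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-based event-triggered control runs one copy of the controller and of a plant model at the sensor, and another at the actuator. We ask which hybrid controllers can be duplicated in this way. A controller is called replicable if, under bounded messages that overwrite the model state, its copies stay bounded and their model states stay close despite small round-off errors and clock drift. For control-affine plants and well-posed hybrid controllers that globally stabilize a point, we prove that: 1) on $\mathbb R^n$, replicability with no side information and no minimum time between messages forces Brockett's condition and the classical index condition; 2) for driftless bracket-generating plants and for the fully actuated rigid body, given any positive minimum time between messages, a replicable controller exists if and only if the number of labels that a message may carry is at least the Lusternik–Schnirelmann category of the state space. In particular, attitude control then needs exactly two extra bits per message. We also exhibit a deadbeat design that converges when the two copies are merged and can diverge when they are not.

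## I. Introduction

### A. Background

In model-based Event-Triggered Control (ETC), the controller is fed by a synthetic model of the plant, whose state the sensor occasionally overwrites (cf. [2], [3]). Zhu, Casau and Silvestre [1] extended this scheme to nonlinear plants, hybrid controllers and finite-time convergent observers, with the controller designed independently of the sensor. Their sensor must know the applied input, so it runs its own copy of the controller and of the model. Their analysis represents both copies by a single state, and they list this assumed synchronization among the limitations of the method.

A main reason for using hybrid controllers is that they escape two obstructions to continuous feedback. The first is local: Brockett's condition [5] and the index condition behind it [6], [7]. It has been extended to set-valued feedback [8] and to compact attractors [9], and was recently refined in [10], [11]. The second is global: the state space must be contractible (cf. [12]). Neither obstruction applies to hybrid feedback, even when robustness to noise is required [13]–[15].

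### B. Motivations

The robustness result of [1] perturbs the merged model, so both copies suffer the same perturbation. Physical copies round messages differently and run on different clocks. This leads to the question of this paper: *which plants can be stabilized by a hybrid controller whose two copies stay together?*

Related issues are known elsewhere. Fault-tolerant computing calls the requirement replica determinism [16], and Lamport [17] discusses the difficulty of taking discrete decisions from continuous data. Clock offsets between a sensor and a linear controller are studied in [18]. We are not aware of earlier conditions on a nonlinear plant for the existence of a controller that can be duplicated.

### C. Challenges and approaches

There are two challenges.

1) Proofs of Brockett's condition use a closed-loop vector field or inclusion. A hybrid controller provides none, and its internal state may jump and may retain old data forever. We restart a fictitious copy at every step and feed it the recent messages through a slow ramp. Round-off accounts for the movement of the ramp, and clock drift accounts for the movement of the starting time. This yields a continuous map with finite memory, to which degree theory applies. The construction recalls the fading-memory approximations of [19], but fading memory is not assumed. That insensitivity to persistent errors is very restrictive was shown for autonomous maps by Akin [20].

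2) A controller that avoids Brockett's condition typically needs a clock, yet the node is not told when a message arrives. We recover the last message and its age from two filters with different decay rates, in the spirit of the observer in [21].

### D. Contributions

For control-affine plants and controllers satisfying Assumption 1 below, this paper contributes: 1) a proof that, on $\mathbb R^n$, without labels or dwell time, replicable hybrid controllers obey the Brockett and index conditions (Theorem 1), which takes these conditions beyond the feedback classes of [5]–[11]; 2) a construction showing that any prescribed positive dwell time removes this obstruction for plants with continuous steering laws (Theorem 3); 3) the exact number of labels needed, at positive dwell time, for driftless bracket-generating plants and for the rigid body (Theorem 2 and Corollaries 1–2).

Counting continuous rules by the category follows Farber [22]; see also [23]. The steering laws for driftless plants come from the homotopy lifting argument of Sarychev, as presented in [24].

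## II. Preliminaries & Notation

We write $\mathbb B$ for the closed unit ball and $|\zeta|_{\mathcal A}$ for the distance from $\zeta$ to $\mathcal A$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are as in [4]. The Brouwer degree of a map $g$ on a bounded open set $\Omega$, at the value $0$, is $\deg(g,\Omega)$.

A set $Y\subset\mathcal X$ is *contractible in* $\mathcal X$ if its inclusion is homotopic to a constant. The category $\operatorname{cat}\mathcal X$ is the least number of such open sets that cover $\mathcal X$. Thus $\operatorname{cat}\mathbb R^n=1$ and $\operatorname{cat}SO(3)=4$. On a connected manifold, closed sets give the same number, and the open cover can be chosen so that each contraction ends at, and fixes, a prescribed point [25, Ch. 1].

Hybrid systems $\mathcal H=(\mathcal C,\mathcal F,\mathcal D,\mathcal G)$, their solutions and the hybrid basic conditions are as in [4]. The $\delta$-perturbation of $\mathcal H$ has flow map $\overline{\operatorname{con}}\,\mathcal F((\zeta+\delta\mathbb B)\cap\mathcal C)+\delta\mathbb B$ on $\mathcal C+\delta\mathbb B$, and jump map $\mathcal G((\zeta+\delta\mathbb B)\cap\mathcal D)+\delta\mathbb B$ on $\mathcal D+\delta\mathbb B$.

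We record a standard fact about iterates.

**Lemma 1.** *Let $F:\mathbb R^d\to\mathbb R^d$ be continuous, and let $\Omega$ be nonempty, bounded, open and convex. If $F^j(\overline\Omega)\subset\Omega$ for all large $j$, then $\deg(I-F,\Omega)=1$.*

*Proof.* The mod $p$ theorem [26], [27] states the following. If $\nu$ is prime, and the fixed points of $F^\nu$ in $\overline\Omega$ and their images under $F$ lie in $\Omega$, then $\deg(I-F^\nu,\Omega)\equiv\deg(I-F,\Omega)$ modulo $\nu$.

The hypothesis holds for every large prime $\nu$, since such a point $z$ satisfies $z=F^\nu(z)$ and $F(z)=F^{\nu+1}(z)$. A linear homotopy from $F^\nu$ to a constant gives $\deg(I-F^\nu,\Omega)=1$. An integer congruent to $1$ modulo every large prime equals $1$. ∎

## III. Problem Setup

Consider the plant
$$\dot x=f(x,u):=g_0(x)+\sum_{i=1}^{n_u}u_i\,g_i(x),\qquad x\in\mathcal X,\quad u\in\mathbb R^{n_u}. \tag{1}$$
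Here $\mathcal X$ is a connected smooth manifold without boundary, embedded as a closed subset of $\mathbb R^n$, with $0\in\mathcal X$. The $g_i$ are smooth and tangent to $\mathcal X$, and $g_0(0)=0$. Solutions are assumed to exist for all $t\ge0$ under locally bounded inputs.

As in [1], a hybrid controller with state $x_c$ in a closed set $\mathcal X_c$ and output $u=\kappa(x_c,x)$ defines the nominal system $\mathcal H_0=(\mathcal C_0,\mathcal F_0,\mathcal D_0,\mathcal G_0)$ with state $\zeta=(x,x_c)$. Its jumps leave $x$ unchanged.

**Assumption 1.** The map $\kappa$ is continuous, $\mathcal H_0$ satisfies the hybrid basic conditions, and $\mathcal G_0(\mathcal D_0)\subset\mathcal C_0\cup\mathcal D_0=\mathcal X\times\mathcal X_c$. Every maximal solution is defined for arbitrarily large $t$. Some nonempty compact set $\mathcal A_0\subset\{0\}\times\mathcal X_c$ is globally asymptotically stable for $\mathcal H_0$.

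The design includes an initial state $x_c^\circ$ with $(0,x_c^\circ)\in\mathcal A_0$. We use two consequences of Assumption 1.

- **(F1)** There is $\beta\in\mathcal{KL}$ such that all solutions satisfy $|\zeta(t,j)|_{\mathcal A_0}\le\beta(|\zeta(0,0)|_{\mathcal A_0},t)$. For each compact $\mathcal Z$ and each $\varepsilon>0$ there is $\delta>0$ such that solutions of the $\delta$-perturbation from $\mathcal Z$ satisfy this bound with $\varepsilon$ added [4, Theorem 7.12, Lemma 7.20].
- **(F2)** Let a sequence of maximal solutions have convergent initial states. Along a subsequence, their $x$-components converge, uniformly on bounded time intervals, to that of a maximal solution from the limit state. This follows from [4, Theorems 6.1 and 6.8], since the graphical limit is complete and the $x$-components are uniformly Lipschitz.

Between messages, each node of [1] integrates $\mathcal H_0$, with the synthetic state $x_s$ in place of $x$. A message overwrites $x_s$.

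To measure side information, we let a message also carry one of $\ell$ *labels*. In that case $\mathcal X_c=\mathcal X_c'\times\{1,\dots,\ell\}$, and the label overwrites the last coordinate. The design also specifies closed sets $X_1,\dots,X_\ell$ covering $\mathcal X$, and the label $q$ may accompany any value in $X_q$. The architecture of [1] is the case $\ell=1$, which we call *unlabeled*.

**Definition 1.** A *$(\tau,r)$-sequence* is a finite or infinite list of messages $(t_k,m_k,q_k)$ with $m_k\in X_{q_k}\cap r\mathbb B$. The times $0=t_0<t_1<\cdots$ have no finite accumulation point and satisfy $t_{k+1}-t_k\ge\tau$.

For $\rho\in[0,1)$, a *$\rho$-copy* for this sequence starts with $x_c=x_c^\circ$. At time $t_k$ it receives the label $q_k$ and sets $x_s$ to some $m_k'\in\mathcal X$ with $|m_k'-m_k|\le\rho$. Until the next message, it follows a solution of $\mathcal H_0$ at some clock rate $c_k\in[1-\rho,1+\rho]$. A $0$-copy is called *exact*.

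**Definition 2.** Let $\tau\ge0$. A controller satisfying Assumption 1 is *$\tau$-replicable* if the following hold for every $r>0$.

- **(R1)** All exact copies for all $(\tau,r)$-sequences remain in one compact set.
- **(R2)** For each $\varepsilon>0$ there is $\rho>0$ such that any two $\rho$-copies for the same $(\tau,r)$-sequence satisfy $|x_s^a(t)-x_s^b(t)|\le\varepsilon$ for all $t\ge0$.

*Remark 1.* Only the synthetic states have to agree; the controller states may differ. Condition (R1) follows from (F1) when $\mathcal X_c$ is compact, as it is for logic variables and timers. Every locally Lipschitz, globally stabilizing static feedback is $0$-replicable, by continuous dependence and (F1). The case $\tau=0$ describes a controller designed with no knowledge of the sensor, since [1] guarantees no minimum time between transmissions.

Our goal is to determine which plants admit replicable controllers.

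## IV. Main Results

We begin with $\tau=0$. Until the end of the proof of Theorem 1, let $\mathcal X=\mathbb R^n$, and let the controller be unlabeled and $0$-replicable.

By (R1), there is a nondecreasing function $b$ such that exact copies for $(0,r)$-sequences satisfy $|\zeta|_{\mathcal A_0}\le b(r)$. Fix $R>0$ and $0<\varepsilon<\min\{1,R\}$, and set
$$R_1:=\max\{R,\beta(b(R),0)\}+1,\qquad \mathcal Z:=\mathcal A_0+b(R_1)\mathbb B .$$
Take $\delta\in(0,\varepsilon/4]$ from (F1) for the pair $(\mathcal Z,\varepsilon/4)$. Take $T_0>0$ with $\beta(b(R_1),T_0)\le\varepsilon/4$.

Now fix a message period $h\in(0,1]$. None of the preceding constants depends on $h$.

A *word* is a finite list of vectors $w_i$, indexed by consecutive integers and sent with period $h$. A *run* of the word is an exact copy for it. We write $\zeta_i$ for the state of the run just after it receives $w_i$. Its *prediction* $p_i$ is the value of $x_s$ at the end of that period. Every word has a run, and runs of words with letters in $R_1\mathbb B$ stay in $\mathcal Z$.

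The first step shows that a run converges when each message nearly confirms the preceding prediction.

**Lemma 2.** *Consider a run of a word ending with $w_a,\dots,w_k$, with $\zeta_a\in\mathcal Z$, and let $w_{k+1}\in\mathbb R^n$. If $|w_{i+1}-p_i|\le h\delta$ for $a\le i\le k$, then*
$$|w_{k+1}|\le\beta\big(|\zeta_a|_{\mathcal A_0},(k+1-a)h\big)+\varepsilon/4 .$$
*If also $(k-a)h\ge T_0$, then the run lies in $\mathcal A_0+\varepsilon\mathbb B$ throughout period $k$.*

*Proof.* At elapsed time $s\in[0,h]$ of period $i$, add $(s/h)(w_{i+1}-p_i)$ to $x_s$. The modified pieces join without discontinuity at the message times. The added term and its derivative have norm at most $\delta$. Hence the modified arc is a solution of the $\delta$-perturbation of $\mathcal H_0$ from $\zeta_a$, and its $x$-component ends at $w_{k+1}$.

The first claim follows from (F1), because $\mathcal A_0\subset\{0\}\times\mathcal X_c$. For the second, the modified arc is within $\varepsilon/2$ of $\mathcal A_0$ during period $k$, and the run is within $\delta$ of that arc. ∎

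We next build a continuous map with finite memory. Put
$$L:=\lceil T_0/h\rceil+1,\qquad \eta:=h^2\delta/4 .$$
Take $\rho$ from (R2) for the radius $R_1$ and the tolerance $\eta$. Choose an integer $N>L$ with
$$\frac{LR_1}{N}\le\rho,\qquad \frac{N+1}{N+1-L}\le1+\rho . \tag{2}$$
To a *history* $\mu=(\mu_0,\dots,\mu_N)\in(R_1\mathbb B)^{N+1}$ associate the word
$$W(\mu):=\Big(\underbrace{0,\dots,0}_{N+1},\ \tfrac1N\mu_1,\ \tfrac2N\mu_2,\ \dots,\ \mu_N\Big).$$
For a sequence $(m_i)$, write $\mu^i:=(m_{i-N},\dots,m_i)$.

**Lemma 3.** *There is a continuous map $\Psi:(\mathbb R^n)^{N+1}\to\mathbb R^n$ with the following property. Let $m_{a-N},\dots,m_k\in R_1\mathbb B$ with $0\le k-a<L$. Consider the word $W(\mu^a)$ followed by $m_{a+1},\dots,m_k$, indexed so that $W(\mu^a)$ ends at index $a$. Then every run of this word satisfies*
$$|p_i-\Psi(\mu^i)|\le2\eta\qquad\text{for } a\le i\le k .$$

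*Proof.* If two histories differ by at most $\rho$ in each entry, a run for one is a $\rho$-copy for the other. By (R2), their last predictions differ by at most $\eta$.

Cover $(R_1\mathbb B)^{N+1}$ by finitely many open $\rho$-balls for the entrywise maximum distance, with centers in this set. Choose one last prediction at each center, and combine these values by a subordinate partition of unity. After a continuous extension, we obtain $\Psi$ such that
$$|\Psi(\mu)-p|\le\eta\quad\text{for the last prediction } p \text{ of every run of } W(\mu),\quad \mu\in(R_1\mathbb B)^{N+1}. \tag{3}$$

Fix $i$. We show that the given run, stopped after period $i$, can be read as a $\rho$-copy for $W(\mu^i)$, indexed so as to end at $i$.

First consider the indices $j$ with $a-N<j\le i$. Let $\lambda(s):=\min\{1,\max\{0,s\}\}$. The letters of the two words are
$$\lambda\Big(1-\frac{a-j}{N}\Big)m_j\qquad\text{and}\qquad\lambda\Big(1-\frac{i-j}{N}\Big)m_j .$$
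They differ by at most $LR_1/N\le\rho$.

All letters with index at most $a-N$ vanish. There are $N+1$ of them in the given word and $N+1-(i-a)$ in $W(\mu^i)$. During its first $N+1$ periods the run stays in the forward invariant set $\mathcal A_0$. There $x_s=0$, so the messages change nothing, and this part of the run is a single solution of $\mathcal H_0$ of duration $(N+1)h$. Cut it into $N+1-(i-a)$ pieces of equal duration. Each piece is one period of a copy that receives $0$ and has clock rate $(N+1)/(N+1-(i-a))$. By (2), this rate lies in $[1,1+\rho]$.

The run is therefore a $\rho$-copy for $W(\mu^i)$. By (R2), $p_i$ is within $\eta$ of the last prediction of a run of $W(\mu^i)$. Now apply (3). ∎

Over any $L$ consecutive steps, $\Psi$ thus imitates one run of the node, and so inherits its convergence.

**Lemma 4.** *Let $m_{-N},\dots,m_0\in R\mathbb B$, and suppose that $|m_{k+1}-\Psi(\mu^k)|\le h\delta/2$ for all $k\ge0$. Then $|m_k|\le R_1$ for all $k$, and $|m_k|\le\varepsilon/2$ for all $k\ge L$.*

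*Proof.* Suppose that $|m_i|\le R_1$ for $i\le k$, and put $a:=\max\{0,k+1-L\}$. A run as in Lemma 3 stays in $\mathcal Z$ and satisfies
$$|m_{i+1}-p_i|\le h\delta/2+2\eta\le h\delta\qquad\text{for } a\le i\le k .$$
Hence Lemma 2 applies with $w_{k+1}=m_{k+1}$.

If $a=0$, all letters up to index $0$ lie in $R\mathbb B$, so $|\zeta_0|_{\mathcal A_0}\le b(R)$. This gives $|m_{k+1}|\le\beta(b(R),0)+\varepsilon/4\le R_1$.

If $k+1\ge L$, then $(k+1-a)h\ge T_0$. This gives $|m_{k+1}|\le\varepsilon/2\le R_1$.

At least one of these cases holds, which completes the induction. ∎

Let $U_\varepsilon$ be the convex hull of the values of $\kappa$ on $(\mathcal A_0+\varepsilon\mathbb B)\cap(\mathcal X\times\mathcal X_c)$. This set is compact. We can now state the first main result.

**Theorem 1.** *Let $\mathcal X=\mathbb R^n$, and suppose that (1) has an unlabeled $0$-replicable controller. Then:*

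*(a) for every $\varepsilon>0$, the set $f(\varepsilon\mathbb B\times U_\varepsilon)$ is a neighborhood of $0$;*

*(b) for every $R>0$, there is a smooth map $\kappa_R:R\mathbb B\to\mathbb R^{n_u}$ such that $x\mapsto f(x,\kappa_R(x))$ has no zero on the sphere $|x|=R$ and has degree $(-1)^n$ on the open ball.*

*Proof.* It suffices to treat $R$ and $\varepsilon$ as fixed above. Let $\Omega$ be the interior of $(R\mathbb B)^{N+1}$, and define
$$F(\mu):=(\mu_1,\dots,\mu_N,\Psi(\mu)).$$
By Lemma 4, $F^j(\overline\Omega)\subset\Omega$ for $j\ge N+L$. Lemma 1 gives $\deg(I-F,\Omega)=1$.

Let $\psi(x):=\Psi(x,\dots,x)$, and deform $\Psi(\mu)$ linearly into $\psi(\mu_N)$. At every stage, the fixed points are the constant histories with $x=\psi(x)$. The degree is therefore preserved. At the end, $I-F$ has become
$$\mu\mapsto\big(\mu_0-\mu_1,\ \dots,\ \mu_{N-1}-\mu_N,\ \mu_N-\psi(\mu_N)\big).$$
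This is a linear map of determinant one, followed by the product of an identity map and $I-\psi$. By excision and the product formula, $I-\psi$ has degree $1$ on the open $R$-ball. Hence
$$v(x):=\frac{\psi(x)-x}{h}$$
has degree $(-1)^n$ there.

If $|x|\le R$ and $|v(x)|\le\delta/2$, the constant sequence $m_k=x$ satisfies the hypothesis of Lemma 4, so $|x|\le\varepsilon/2$. In particular, $|v|>\delta/2$ on the sphere $|x|=R$. Since the degree is nonzero, we conclude that
$$\text{every } d\in\tfrac\delta2\mathbb B \text{ equals } v(x) \text{ for some } x\in\varepsilon\mathbb B. \tag{4}$$

We next relate $v$ to $f$. For $x\in R\mathbb B$, take a run as in Lemma 3 for the constant sequence $m_i=x$, with $a=0$ and $k=L-1$. Let $\bar u(x)$ be its mean input over period $k$. That period starts at $x_s=x$, the run stays in $\mathcal Z$, and $f$ is smooth and affine in $u$. Hence $(p_k-x)/h$ differs from $f(x,\bar u(x))$ by at most a constant times $h$. Together with Lemma 3 and $2\eta/h=h\delta/2$, this gives
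$$|v(x)-f(x,\bar u(x))|\le Ch, \tag{5}$$
where $C$ is independent of $x$ and $h$. If $|v(x)|\le\delta/2$, the second part of Lemma 2 applies to this run and gives $\bar u(x)\in U_\varepsilon$.

By (4) and (5), every $d\in\frac\delta2\mathbb B$ is within $Ch$ of the compact set $f(\varepsilon\mathbb B\times U_\varepsilon)$. Letting $h\to0$ proves (a).

For (b), fix $h$ with $Ch<\delta/2$. The condition $|f(x,u)-v(x)|<\delta/2$ is convex in $u$ and open in $x$. By (5), it has a solution $u$ for each $x\in R\mathbb B$. A partition of unity gives a smooth solution $u=\kappa_R(x)$. On the sphere, $|f(x,\kappa_R(x))-v(x)|<|v(x)|$, so the two maps have the same degree. ∎

*Remark 2.* The proof uses (R2) only for $h$-periodic sequences, and it allows $\rho$ to depend on $h$. Suppose that a controller satisfies Assumption 1 and (R1) with $\tau=0$, while (a) fails. Then (R2) fails for periodic transmission at *every* sufficiently small period.

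*Remark 3.* Clock drift is essential. Coron's smooth periodic feedback [28], driven by a timer, globally stabilizes the nonholonomic integrator. It satisfies (R1), and it satisfies (R2) if all clock rates are required to equal one.

The global obstruction is simpler, and it holds for every dwell time.

**Theorem 2.** *If (1) has a $\tau$-replicable controller with $\ell$ labels, for some $\tau\ge0$, then $\ell\ge\operatorname{cat}\mathcal X$.*

*Proof.* Send a single message $(0,m,q)$ with $m\in X_q$. By (R2), all exact copies have the same synthetic state, say $H_q(m,t)$. By (F2) and this uniqueness, $H_q$ is continuous on $X_q\times[0,\infty)$. By (F1), it extends continuously to $t=\infty$ with value $0$. Thus each of the $\ell$ closed sets $X_q$ is contractible in $\mathcal X$. ∎

We now turn to positive dwell time. A *steering law in time $T$* on an open set $Y\subset\mathcal X$ is a continuous map $\upsilon:Y\times\mathbb R\to\mathbb R^{n_u}$ with two properties:

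- $\upsilon(m,s)=0$ whenever $s\notin(0,T)$ or $m=0$;
- the solution $\chi(m,\cdot)$ of (1) from $m$ under the input $\upsilon(m,\cdot)$ satisfies $\chi(m,T)=0$.

The map $\chi$ is then continuous and vanishes for $s\ge T$.

**Assumption 2.** The manifold $\mathcal X$ is covered by open sets $Y_1,\dots,Y_\ell$ that carry steering laws $\upsilon_1,\dots,\upsilon_\ell$ in time $T$.

Under this assumption we define a controller. Choose closed sets $X_q\subset\operatorname{int}X_q'$ and $X_q'\subset Y_q$ such that the $X_q$ cover $\mathcal X$, with interiors relative to $\mathcal X$. By Tietze's theorem, extend $\upsilon_q$ from $X_q'\times\mathbb R$ to $\mathbb R^n\times\mathbb R$, keeping it zero for $s\notin(0,T)$ and for $m=0$. By continuity, there is $\gamma\in\mathcal K_\infty$ with
$$|\chi_q(m,s)|<\gamma(|m|)\qquad\text{for all } q,\ \ m\in X_q'\setminus\{0\},\ \ s\ge0 .$$

The controller state is $x_c=(z_1,z_2,\theta,q)\in\mathbb R^n\times\mathbb R^n\times[0,T]\times\{1,\dots,\ell\}$. Put $e_i:=x_s-z_i$. The flow set is all of $\mathcal X\times\mathcal X_c$, with
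$$\dot z_i=f(x_s,u)+\frac{i\ln2}{T}\,e_i,\qquad\dot\theta=1,\qquad\dot q=0,$$
and
$$u=\begin{cases}\upsilon_q\!\left(\dfrac{|e_1|}{|e_2|}\,e_1,\ T\log_2\dfrac{|e_1|}{|e_2|}\right)&\text{if } |e_2|<|e_1|<2|e_2|,\\[2mm]0&\text{otherwise.}\end{cases} \tag{6}$$

Jumps, called *ticks*, occur when $\theta=T$ and reset $\theta$ to $0$. Their effect is governed by the inequalities
$$|e_1|\le2|e_2|,\qquad|e_2|\le2|e_1|,\qquad|x_s|\le\gamma(2|e_1|). \tag{7}$$

- If all three hold, the tick may *keep* $(z_1,z_2,q)$ unchanged.
- Unless all three hold strictly, the tick may *reload*: it sets $z_1^+=z_2^+=0$ and picks any $q^+$ with $x_s\in X_{q^+}$.

The node is *at rest* if $x_s=z_1=z_2=0$. Let $\mathcal A_0$ be the set of rest states.

**Theorem 3.** *If Assumption 2 holds, this controller satisfies Assumption 1 and is $7T$-replicable with $\ell$ labels. Moreover, two exact copies for a $(7T,r)$-sequence apply the same input from the second message on, even if they start from arbitrary, different controller states.*

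*Proof.* The feedback (6) is continuous, because $\upsilon_q$ vanishes at $s=0$, at $s=T$ and at $m=0$. The conditions for keeping and for reloading are closed, and one of them always holds. The sets $X_q$ are closed and cover $\mathcal X$. Hence the hybrid basic conditions hold.

Along flows, $\dot e_i=-(i\ln2/T)\,e_i$. Between ticks the input is therefore a bounded continuous function of time. It follows that maximal solutions exist for all $t$.

First, consider a *loaded* state, meaning $z_1=z_2=0$ and $x_s=m\in X_q'$. If $m=0$, the node stays at rest. Otherwise, until a reload occurs,
$$e_1(s)=2^{-s/T}m,\qquad e_2(s)=4^{-s/T}m .$$
Then (6) gives $u=\upsilon_q(m,s)$, so $x_s=\chi_q(m,s)$.

For $0\le s<T$, all three inequalities in (7) are strict, so no reload can occur. For $s\ge T$ we have $x_s=0$, so a reload puts the node at rest. For $s>T$ the first inequality fails, so a reload occurs by time $2T$. Consequently, whatever the value of $\theta$,
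$$u(s)=\upsilon_q(m,s),\qquad x_s(s)=\chi_q(m,s)\qquad\text{for all } s\ge0, \tag{8}$$
and the node is at rest for $s>2T$.

Next, consider an arbitrary state. The first tick occurs by time $T$. If it keeps and $e_1=0$, then (7) shows that the node is at rest. If it keeps and $e_1\neq0$, then $|e_2|/|e_1|\le2$. This ratio halves between consecutive ticks, so one of the next three ticks must reload. A reload produces a loaded state. Thus every solution is at rest for $t>6T$.

The compact set $\mathcal A_0$ is therefore forward invariant and uniformly attractive. By [4, Proposition 7.5], such a set is stable. This proves Assumption 1.

Finally, fix $r$. Take $\rho<1/7$ so small that every point of $\mathcal X$ within $\rho$ of $X_q\cap r\mathbb B$ lies in $X_q'$, for each $q$. Since $7T(1-\rho)>6T$, every message finds $z_1=z_2=0$ and creates a loaded state. By (8),
$$x_s(t)=\chi_{q_k}\big(m_k',\,c_k(t-t_k)\big)$$
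until the next message. Uniform continuity of the $\chi_q$ on compact sets, together with their vanishing for $s\ge T$, gives (R2). The formulas for $x_s$ and $e_i$ give (R1).

With arbitrary initial controller states, both copies are at rest when the second message arrives, and (8) applies from then on. ∎

*Remark 4.* For this controller, agreement of the inputs no longer has to be assumed. Suppose that the sensor transmits every $7T$, and that its observer becomes exact in finite time once it is fed the applied input. In the absence of perturbations, Theorem 3 and (8) then show that the plant reaches $0$ in finite time.

It remains to find steering laws. The following argument adapts the lifting construction in [24].

**Lemma 5.** *Suppose that $g_0=0$ and that $g_1,\dots,g_{n_u}$ are bracket generating on $\mathcal X$. Then Assumption 2 holds with $\ell=\operatorname{cat}\mathcal X$, for every $T>0$.*

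*Proof.* A *planner* on $O\subset\mathcal X\times\mathcal X$ assigns to each $(x,y)\in O$ a continuous input on $[0,1]$ that vanishes at both ends and steers $x$ to $y$. We require it to be continuous in the supremum norm and to be zero when $x=y$. Since there is no drift, such an input can be rescaled to any time slot.

Every point has a neighborhood $V$ on which any $y$ is reached from any $x$ by a fixed finite composition of flows of the $g_i$. The signed durations are continuous in $(x,y)$ and vanish on the diagonal [24, proof of Proposition 2]. Realizing each flow by a bump function gives a planner on $V\times V$.

Take a locally finite cover by such sets $V_j$, $j\ge1$, and a subordinate partition of unity $\pi_j$. For $y$ near $x$, let $c(x,y,\cdot):[0,1]\to\mathcal X$ be the short geodesic from $x$ to $y$. On some open neighborhood $O$ of the diagonal, this geodesic lies in $V_j$ whenever $x\in\operatorname{supp}\pi_j$. Put
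$$y_j:=c\Big(x,y,\sum_{i\le j}\pi_i(x)\Big).$$
In the slot $[1-2^{1-j},1-2^{-j}]$, steer $y_{j-1}$ to $y_j$ by the planner of $V_j$, using the zero input if $\pi_j(x)=0$. Locally only finitely many slots are used, so this defines a planner on $O$.

Now cover $\mathcal X$ by $\operatorname{cat}\mathcal X$ open sets $Y$, each with a contraction $H:Y\times[0,1]\to\mathcal X$ that ends at $0$ and fixes $0$. Compactness of $[0,1]$ and a partition of unity give a continuous $\sigma:Y\to(0,1]$ such that $(H(m,s),H(m,s'))\in O$ whenever $|s-s'|\le\sigma(m)$. Using the same slots, apply the planner successively to the points $H(m,\min\{1,j\sigma(m)\})$, $j=0,1,\dots$. Again only finitely many slots are used locally. Rescaling $[0,1]$ to $[0,T]$ gives a steering law on $Y$. ∎

Combining the three theorems gives an exact answer for driftless plants.

**Corollary 1.** *Suppose that $g_0=0$ and that $g_1,\dots,g_{n_u}$ are bracket generating on $\mathcal X$.*

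*(a) For every $\tau>0$, a $\tau$-replicable controller with $\ell$ labels exists if and only if $\ell\ge\operatorname{cat}\mathcal X$.*

*(b) If $\mathcal X=\mathbb R^n$ and $G:=[g_1\ \cdots\ g_{n_u}]$ has constant rank, an unlabeled $0$-replicable controller exists if and only if that rank is $n$.*

*Proof.* Part (a) follows from Theorem 2, Lemma 5 and Theorem 3 with $T=\tau/7$.

For (b), suppose that the rank is less than $n$, and take a nonzero vector orthogonal to the range of $G(0)$. By constancy of the rank, it is outside the range of $G(x)$ for all small $x$, and so are its nonzero multiples. This contradicts Theorem 1(a). If the rank is $n$, the static feedback $u=-G^\top(GG^\top)^{-1}x$ is $0$-replicable by Remark 1. ∎

For example, the nonholonomic integrator $\dot x=(u_1,u_2,x_1u_2-x_2u_1)$ has an unlabeled $\tau$-replicable controller if and only if $\tau>0$.

## V. Application

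We revisit the two types of controller implemented in [1].

### A. Replication of a sampled-data controller

This example shows that disagreement between the copies can destroy stability. Consider $\dot x_1=x_2$, $\dot x_2=u$, $y=x_1$. At integer times, the controller samples $x_s$ and holds $u=Kx_s$, with the deadbeat gain $K=-[\,1\ \ 3/2\,]$.

Let $u^a$ be the input of the actuator's copy, and $u^b$ that of the sensor's copy. The observer flows according to $\dot{\hat x}=(\hat x_2,u^b)$. At integer times it updates
$$\hat x^+=\hat x+(1,1)\,(y-\hat x_1)$$
and transmits the result. If the copies are merged, the estimate is exact after two updates, and $x$ reaches $0$ in finite time.

Now keep the copies distinct, with identical timers. Sampling and reception are simultaneous, and the hybrid model allows either order. Let the actuator's copy sample just before each message, and the sensor's copy just after it.

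After the update at time $k$ we have $x-\hat x=(0,\tilde v_k)$ for some $\tilde v_k$. Integrating over one period gives $\tilde v_{k+1}=(u_k^a-u_k^b)/2$. For $k\ge1$, the two copies sample $x(k)-(\tilde v_{k-1},\tilde v_{k-1})$ and $x(k)-(0,\tilde v_k)$, respectively. Hence
$$u_k^a=Kx(k)+\tfrac52\tilde v_{k-1},\qquad u_k^b=Kx(k)+\tfrac32\tilde v_k,\qquad 4\tilde v_{k+1}+3\tilde v_k-5\tilde v_{k-1}=0 .$$
The characteristic roots are $(-3\pm\sqrt{89})/8$, and one of them is less than $-1$.

Start just after time $0$, with identical copies and an arbitrarily small $\tilde v_0\ne0$. Then $\tilde v_1=0$, so both modes are excited and $|\tilde v_k|\to\infty$. Since
$$x_2(k+1)-x_2(k)=Kx(k)+\tfrac52\tilde v_{k-1},$$
the plant state is unbounded. This solution involves no noise or drift, and the merged model cannot represent it.

### B. Replication of an attitude controller

Consider the rigid body $\dot Q=QS(\omega)$, $\dot\omega=u$ on $SO(3)\times\mathbb R^3$, where $S(\omega)w=\omega\times w$. The target $(I,0)$ plays the role of the origin.

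**Corollary 2.** *For every $\tau>0$, the rigid body has a $\tau$-replicable controller with $\ell$ labels if and only if $\ell\ge4$. Moreover, for every unlabeled controller satisfying Assumption 1, there are a single message and two exact copies for it whose synthetic attitudes differ, at some time, by a rotation through the angle $\pi$.*

*Proof.* Necessity of $\ell\ge4$ is Theorem 2.

For sufficiency, let $Y_i$, $i=1,\dots,4$, consist of the states whose unit quaternions have a nonzero $i$-th coordinate. On $Y_i$, select the quaternion for which that coordinate is positive. It is never $-\mathbf 1$, where $\mathbf 1=(1,0,0,0)$.

In the stereographic coordinate $\xi\in\mathbb R^3$ of $\mathbb S^3\setminus\{-\mathbf 1\}$, the dynamics read $\ddot\xi=a(\xi,\dot\xi)+J(\xi)u$, with $J$ invertible and $a(0,0)=0$. Let $\xi(\cdot)$ be the polynomial of degree at most five with the given $\xi(0)$ and $\dot\xi(0)$, with $\ddot\xi(0)=a(\xi(0),\dot\xi(0))$, and with $\xi(T)=\dot\xi(T)=\ddot\xi(T)=0$. Then $u=J^{-1}(\ddot\xi-a)$, extended by zero, is a steering law on $Y_i$. Apply Theorem 3 with $T=\tau/7$.

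For the last claim, lift the solutions with initial controller state $x_c^\circ$ to $\mathbb S^3\times\mathbb R^3$. Let $B_\pm$ be the set of initial states from which some maximal solution has a quaternion converging to $\pm\mathbf 1$. These sets cover $\mathbb S^3\times\mathbb R^3$, and $(\pm\mathbf 1,0)\in B_\pm$.

By (F1), the sign of the limit can be read off at one finite time, uniformly over compact sets of initial states. By (F2), both sets are then closed. Connectedness gives a point of $B_+\cap B_-$.

From that point, two solutions have quaternions whose inner product starts at $1$ and tends to $-1$. At some time it vanishes, and the relative rotation angle is then $\pi$. ∎

The last argument uses only sequential compactness of solutions and uniform convergence to $\{\pm\mathbf 1\}\times\{0\}$, with both limits attained. It therefore also applies to the quaternion-based synergistic controller in [1, Section V-B], whatever its hysteresis width.

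## VI. Conclusion

Requiring two copies of a hybrid controller to agree brings back the obstructions that hybrid feedback avoids. For control-affine plants on $\mathbb R^n$, with unlabeled messages and no dwell time, the Brockett and index conditions are again necessary. For driftless bracket-generating plants and for the rigid body, any prescribed positive dwell time leaves only the global obstruction, which costs exactly $\operatorname{cat}\mathcal X$ labels.

The limitations are that: 1) we consider point targets and messages that reach both nodes simultaneously; 2) for general plants with drift, our necessary and sufficient conditions do not coincide; 3) replicability is a property of the controller, so its failure need not destabilize the loop for every sensor, although Section V-A shows that it can. We do not know whether (R1) can be removed from Theorem 1.
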